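\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=\normalfont(\roman*)}
\numberwithin{equation}{section}

\title{The price of an unknown precision matrix in high-dimensional change-point recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berlind, Cappello and Madrid Padilla (2025) show that a mean change in a $d$-dimensional series of length $T$ can be recovered exactly once its Mahalanobis size $\kappa$ is large enough, provided the precision matrix is known. We determine how far this extends to an unknown precision matrix, for independent Gaussian data with a known initial mean and one change in the middle half of the sample. If the precision matrix is unrestricted and $T-d\geq3$, exact recovery is possible if and only if $\kappa^2\gg T/(T-d)$. The threshold becomes $T\log T$ when $T-d=2$ and $T^2$ when $T-d=1$. For $d\geq T$, no estimator beats guessing in the worst case. We also find the threshold when the condition number is at most $\Gamma\leq T$ and $d=\mathcal{O}(T)$. At $d=T$ it is $\Gamma/\log^2\Gamma$. For $d/T\to1$, the optimal error exponent is reduced by a factor asymptotic to $4\log^2\Gamma/(\pi^2\Gamma)$ as $\Gamma\to\infty$. Our lower bounds also limit the size of any valid confidence set for the change-point.
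\end{abstract}

\section{Introduction}

Locating a change in the mean of a multivariate sequence is a classical problem in change-point detection (Srivastava and Worsley, 1986). Suppose that we observe independent vectors
\begin{align}\label{eq:model}
y_t\sim\mathcal{N}_d\big(b\,\mathbf{1}\{t\geq t_0\},\,\Lambda^{-1}\big),\qquad t\in[T],
\end{align}
and wish to find $t_0$. The natural size of the change is its Mahalanobis norm $\kappa=\lVert\Lambda^{1/2}b\rVert$. Many small jumps can add up to a large $\kappa$, so a high dimension can make it possible to identify $t_0$ without error (Bai, 2010).

Berlind, Cappello and Madrid Padilla (2025), hereafter BCM, prove a result of this kind for their Bayesian mean-scp model. Their Theorem 1 gives a localization error of order $\kappa^{-2}\log T$ with probability $1-\mathcal{O}(T^{-\beta})$ whenever $\min\{t_0,T-t_0+1\}\kappa^2\gg d\log T$. For dense changes this yields exact recovery when $d\gg\log T$, with no upper limit on $d$. Their estimator is given the true $\Lambda$. For use in practice they substitute an estimate of $\Lambda$ (their Appendix B.3), and their simulations go up to $d/T=0.4$. This raises the question of how much of the guarantee any method can retain when $\Lambda$ has to be learned from the same $T$ observations.

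\subsection{List of Contributions}

All results concern (\ref{eq:model}) with $d\geq3$ and $T/4\leq t_0\leq3T/4$.

\textbf{Unrestricted Precision}: We give matching bounds on the minimax probability of missing $t_0$ for every $d$. They behave like the probability that a random walk in $T-d$ dimensions returns close to its starting point. Hence $T-d=1$ and $T-d=2$ have their own thresholds, as in P\'olya's (1921) theorem. For dense changes ($\kappa^2\asymp d$), the confidence levels of BCM are attainable if and only if both $d\gg\log T$ and $T-d\gg\log T$.

\textbf{Bounded Condition Number}: When the condition number of $\Lambda$ is at most $\Gamma\leq T$ and $d=\mathcal{O}(T)$, we determine up to constants the fraction of $\kappa^2$ that remains usable for exact recovery. It is of order $1$ for $d\leq T/2$, of order $1/\Gamma$ for $d\geq2T$, and of order $\log^2\Gamma/\Gamma$ at $d=T$. The lower bound holds even if $b$ is known.

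\textbf{Sharp Constant}: For $d/T\to1$ and large $\Gamma$, the constant in the last rate is $4/\pi^2$, in the sense of error exponents. It is attained by giving weight $1/j$, over a range of $j$, to the direction with the $j$th smallest singular value of the data matrix. The matching lower bound uses a conjugate prior that hides low-variance directions at many scales.

\textbf{Uncertainty Quantification}: The same priors give lower bounds on the expected size of every set with valid frequentist coverage for $t_0$.

\subsection{Related Work}

Likelihood ratio methods for a mean change with unknown covariance and fixed $d$ go back to Srivastava and Worsley (1986) and James et al.\ (1992). In high dimensions, minimax theory has mostly measured the change in the Euclidean norm (Wang and Samworth, 2018; Enikeeva and Harchaoui, 2019; Pilliat et al., 2023). The closest work is Liu et al.\ (2021), who obtain the Euclidean testing rate for a general covariance and adapt to it by estimating three of its functionals. To our knowledge, the Mahalanobis threshold for exact recovery with unknown $\Lambda$ has not been determined.

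Two of our regimes have well-known counterparts for particular procedures. Inverting a sample covariance costs a factor governed by $1-d/T$ in adaptive filtering (Reed et al., 1974) and in Hotelling's test (Bai and Saranadasa, 1996). Ignoring correlations in discriminant analysis costs at most a factor of the order of the condition number (Bickel and Levina, 2004). Dobriban and Wager (2018) analyze ridge-regularized rules for randomly oriented signals. Our lower bounds apply to all procedures, and we are not aware of an earlier appearance of the rate $\log^2\Gamma/\Gamma$ in these problems.

We borrow several devices. Flattening a Gaussian prior on regression coefficients is standard; see Mourtada (2022). Projection away from a design matrix is used for change-points by Gao and Wang (2022). The comparison between the Bayes rule and a posterior draw is due to Cover and Hart (1967), and our singular value estimates rest on Szarek (1991).

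\subsection{Outline of the Paper}

Section \ref{sec:scp} defines the risk and the estimators and states the main results. Section \ref{sec:prior} constructs the prior behind the condition number bounds. Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\subsection{Notation}

We write $[T]=\{1,\ldots,T\}$ and $a_+=\max\{a,0\}$. The symbol $\lVert\cdot\rVert$ denotes the Euclidean or operator norm, $\Phi$ the standard normal distribution function, and $\TV$ the total variation distance. For a matrix $X$ with $T$ rows, $\sigma_1(X)\leq\cdots\leq\sigma_T(X)$ are the square roots of the eigenvalues of $XX^\top$, zeros included. A standard Gaussian matrix has i.i.d.\ $\mathcal{N}(0,1)$ entries. Constants $c,C>0$ may change from line to line and are universal unless stated otherwise. We write $f\asymp g$ if $cg\leq f\leq Cg$, and $f\gg g$ if $f/g\to\infty$. Throughout, $d\geq3$ and $T$ exceeds a universal constant.

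\section{Single Change-Point Model with Unknown Precision}\label{sec:scp}

Let $m:=T-d$ and $\I:=\{t\in[T]:T/4\leq t\leq3T/4\}$. For $\kappa>0$ and $\Gamma\in[1,\infty]$, define
\begin{align*}
\Theta(\kappa,\Gamma):=\big\{(t_0,b,\Lambda):\ t_0\in\I,\ \ b^\top\Lambda b\geq\kappa^2,\ \ \Lambda\succ0,\ \ \lambda_{\max}(\Lambda)/\lambda_{\min}(\Lambda)\leq\Gamma\big\}.
\end{align*}
For an integer $r\geq0$, the minimax probability of an error larger than $r$ is
\begin{align*}
\Risk_r:=\inf_{\hat\tau}\sup_{\Theta(\kappa,\Gamma)}\Pr(|\hat\tau-t_0|>r).
\end{align*}
We write $\Risk:=\Risk_0$, and say that exact recovery is possible if $\Risk\to0$.

\subsection{Spectral Estimators}

Let $Y$ be the $T\times d$ data matrix, and let $u_j$ be a unit eigenvector of $YY^\top$ for the eigenvalue $\sigma_j(Y)^2$, chosen so that $u_1,\ldots,u_T$ are orthonormal. Define the step vector $x_t:=(\mathbf{1}\{s\geq t\})_{s\in[T]}$, its squared norm $n_t:=T-t+1$, and $\bar x_t:=x_t/\sqrt{n_t}$. Take deterministic weights $w_1\geq\cdots\geq w_T\geq0$ whose first $m_+$ entries are equal, and set
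\begin{align}\label{eq:est}
M:=\sum_{j=1}^Tw_ju_ju_j^\top,\qquad \hat\tau_w:=\operatorname*{arg\,min}_{t\in\I}\ \bar x_t^\top M\bar x_t .
\end{align}
The positive eigenvalues of $YY^\top$ are almost surely simple, so $M$ is well defined.

We use two choices. For $m\geq1$, the \emph{null-space weights} are $w_j=\mathbf{1}\{j\leq m\}$. They give the likelihood ratio estimator. This is also the mode over $\I$ of the mean-scp posterior of BCM, with their default location prior, a flat prior on $b$, and $T(Y^\top Y)^{-1}$ in place of $\Lambda$. The \emph{harmonic weights} with cutoff $J\geq m_+$ are $w_j=1/\max\{j,J\}$ for $j<T$, and $w_T=0$.

\subsection{Single Change-Point Theory}

\subsubsection{Exact Recovery with Unrestricted Precision}

\begin{theorem}[Unrestricted Precision]\label{thm:free}
Let $\Gamma=\infty$ and $\kappa>0$.
\begin{enumerate}
\item If $m\leq0$, then $\Risk_r\geq1-(2r+1)/|\I|$ for every $r$.
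\item If $m=1$, then $\Risk\asymp\min\{1,T/\kappa\}$. If $m=2$, then $\Risk\asymp\min\{1,T\log T/\kappa^2\}$.
\item If $m\geq3$, then
\begin{align*}
c\,(1+C\kappa^2/T)^{-m/2}\leq\Risk\leq C\,(1+c\kappa^2/T)^{-m/2}.
\end{align*}
\end{enumerate}
The null-space weights attain the upper bounds.
\end{theorem}

\begin{remark}[Thresholds]
Exact recovery is possible if and only if $\kappa^2\gg T^2$ for $m=1$, $\kappa^2\gg T\log T$ for $m=2$, and $\kappa^2\gg T/m$ for $m\geq3$. In the first two cases, comparing $t_0$ with its neighbors does not give the right answer. Most of the error comes from more distant candidates, through the recurrence of a random walk.
\end{remark}

\begin{remark}[Dense Changes]
Let $\kappa^2\asymp d$, the dense regime of Remark 3 in BCM. Since $md/T\asymp\min\{m,d\}$ for $m\geq1$, Theorem \ref{thm:free} shows that $\Risk=\mathcal{O}(T^{-\beta})$ for every $\beta>0$ if and only if $\min\{d,T-d\}\gg\log T$.
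\end{remark}

\subsubsection{Exact Recovery with a Bounded Condition Number}

For finite $\Gamma$, with the convention $T/0=\infty$, define
\begin{align}\label{eq:psi}
L:=\max\Big\{1,\min\Big\{\Gamma,\frac{T}{|T-d|}\Big\}\Big\},\qquad \ell:=1+\log L,\qquad
\Psi:=\frac{(T-d)_+}{T}+\frac{\ell^2}{\Gamma}.
\end{align}
The next theorem identifies $\Psi\kappa^2$ as the usable signal strength.

\begin{assumption}[Parameter Range]\label{as:range}
$\Gamma$ is finite, and either $\Gamma\leq T$ or $|T-d|\geq\log^2T$.
\end{assumption}

\begin{theorem}[Bounded Condition Number]\label{thm:cond}
Let Assumption \ref{as:range} hold, let $\kappa>0$, and write $\varepsilon_T:=C\exp(-c\log^2T)$.
\begin{enumerate}
\item For every $d\geq3$ and every $r$ with $2r+1\leq T/3$,
\begin{align*}
\Risk_r\geq\Phi\big(-C\kappa\sqrt{(2r+1)\Psi}\big)-\varepsilon_T .
\end{align*}
This holds even for estimators that are given $b$.
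\item If $d\leq\gamma T$ for a constant $\gamma\geq1$, then, with constants depending only on $\gamma$,
\begin{align*}
\Risk\leq C\exp(-c\Psi\kappa^2)+\varepsilon_T .
\end{align*}
This is attained by the null-space weights if $m/T\geq\ell^2/\Gamma$, and otherwise by the harmonic weights with $J=\lceil T/\sqrt L\rceil$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Known Precision]
Under the conditions of part (ii), exact recovery is possible if and only if $\Psi\kappa^2\to\infty$. Moreover, $\Risk=\mathcal{O}(T^{-\beta})$ for every $\beta>0$ if and only if $\Psi\kappa^2\gg\log T$. Thus the condition $\kappa^2\gg\log T$ of BCM remains sufficient for $d\leq T/2$, but it must be replaced by $\kappa^2\gg\Gamma\log T/(1+\log\Gamma)^2$ at $d=T$.
\end{remark}

\subsubsection{The Sharp Constant at the Critical Dimension}

When $b$ and $\Lambda$ are known, the best test between two adjacent locations errs with probability $\Phi(-\kappa/2)=\exp\{-(1+o(1))\kappa^2/8\}$. We measure efficiency against this exponent.

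\begin{theorem}[Critical Error Exponent]\label{thm:sharp}
Let $d/T\to1$. For fixed $\Gamma$, define
\begin{align*}
\underline{\Psi}(\Gamma):=\liminf_{\kappa\to\infty}\liminf_{T\to\infty}\frac{-\log\Risk}{\kappa^2/8},\qquad
\overline{\Psi}(\Gamma):=\limsup_{\kappa\to\infty}\limsup_{T\to\infty}\frac{-\log\Risk}{\kappa^2/8}.
\end{align*}
As $\Gamma\to\infty$, both quantities equal $(1+o(1))\,4\log^2\Gamma/(\pi^2\Gamma)$.
\end{theorem}

\subsection{Credible Sets and Confidence Sets}

Corollary 1 of BCM bounds the size of their credible sets by the localization error. The following bound applies to any set with uniform coverage, whether or not it is an interval.

\begin{corollary}\label{cor:sets}
Fix $\alpha\in(0,1)$, and let $\mathcal{S}=\mathcal{S}(Y)\subseteq[T]$ satisfy $\Pr(t_0\in\mathcal{S})\geq1-\alpha$ throughout $\Theta(\kappa,\Gamma)$. If $\Gamma=\infty$ and $d\geq T$, then $\sup_{\Theta(\kappa,\Gamma)}\E|\mathcal{S}|\geq(1-\alpha)|\I|$. Under Assumption \ref{as:range}, there are $c_\alpha,T_\alpha>0$ such that for $T\geq T_\alpha$,
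\begin{align*}
\sup_{\Theta(\kappa,\Gamma)}\E|\mathcal{S}|\geq c_\alpha\min\{T,\ (\Psi\kappa^2)^{-1}\}.
\end{align*}
\end{corollary}

For example, take $d=\Gamma=T$ and $\kappa=\log T$. With $\Lambda$ known, the change is recovered exactly. With $\Lambda$ unknown, every valid set has worst-case expected size at least of order $T/\log^4T$.

\section{A Multiscale Conjugate Prior}\label{sec:prior}

Put the change in the last coordinate and write $Y=[Z,v]$, where $v$ is the last column. Fix positive numbers $(c_j,\lambda_j)_{j=1}^k$ and let $\bar c:=1+\sum_jc_j$. Set $b:=(0,\ldots,0,\rho)^\top$ with $\rho:=\kappa/\sqrt{\bar c}$. For $\beta_1,\ldots,\beta_k\in\mathbb{R}^{d-1}$, define a precision matrix and a prior density by
\begin{align}\label{eq:prior}
\Lambda:=I_d+\sum_{j=1}^kc_j\begin{pmatrix}-\beta_j\\1\end{pmatrix}\begin{pmatrix}-\beta_j\\1\end{pmatrix}^{\!\top},\qquad
p(\beta_{1:k})\propto\det(\Lambda)^{-T/2}\exp\Big(-\frac T2\sum_{j=1}^kc_j\lambda_j\lVert\beta_j\rVert^2\Big).
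\end{align}
Then $b^\top\Lambda b=\kappa^2$ and $\Lambda\succeq I_d$, so the prior is proper. Its determinant cancels the one in the likelihood, which makes the posterior Gaussian.

Let $P_t$ be the marginal law of $Y$ when $t_0=t$. Write $s_i:=\sigma_i(Z)/\sqrt T$ and
\begin{align*}
F(s):=1+\sum_j\frac{c_j\lambda_j}{\lambda_j+s^2},\qquad
\phi(s):=\frac1{F(s)}\sum_j\frac{c_js^2}{(\lambda_j+s^2)^2},\qquad
\psi(s):=\sum_j\frac1{\lambda_j+s^2}.
\end{align*}

\begin{proposition}\label{prop:prior}
Under (\ref{eq:prior}), the law of $(\Lambda,Z)$ does not depend on $t$, and the following hold.
\begin{enumerate}
\item There is a standard Gaussian $T\times(d-1-k)_+$ matrix $G$ such that $ZZ^\top-GG^\top$ is positive semidefinite with rank at most $k$.
\item With $\bar F:=\E[T^{-1}\sum_iF(s_i)]$,
\begin{align*}
1-\TV(P_t,P_{t'})\geq2\Phi\Big(-\frac\kappa2\sqrt{|t-t'|\,\bar F/\bar c}\Big).
\end{align*}
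\item Let $V:=T^{-1}\{\sum_i(\phi+\psi)(s_i)+(d-T)_+\psi(0)\}$ and $x>0$. Given $Z$, with probability at least $1-e^{-x}$,
\begin{align*}
\lambda_{\max}(\Lambda)\leq\bar c+\Big(\sqrt V+\sqrt{2x\{\sup\phi+\psi(0)\}/T}\Big)^2 .
\end{align*}
\end{enumerate}
\end{proposition}

We never need to analyze the prior density directly. Conditioning on $\Lambda$ controls the spectrum of $Z$ through (i), and conditioning on $Z$ then controls $\Lambda$ through (iii).

The proposition also suggests where $\log^2\Gamma$ comes from. At $d=T$ the $s_i$ have density about $2/\pi$ near zero. If the smallest $\lambda_j$ is $\eta^2$, the product of the efficiency $\bar F/\bar c$ and the condition number is roughly
\begin{align*}
\frac4{\pi^2}\int_\eta^1F(s)\,ds\int_\eta^1\frac{ds}{s^2F(s)} .
\end{align*}
This is smallest for $F(s)\propto1/s$, where it equals $(4/\pi^2)\log^2(1/\eta)$. Our proofs approximate this shape with one rank-one term per scale.

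\section{Discussion}\label{sec:disc}

For a central Gaussian change, the exact recovery guarantee of BCM extends to an unknown precision matrix at only a constant cost in $\kappa^2$ when $d/T$ stays below a constant less than one. As $d$ approaches or passes $T$, the cost is given by Theorems \ref{thm:free} and \ref{thm:cond}, and no estimator of $\Lambda$ or prior on $\Lambda$ can avoid it.

Several questions remain. We have not determined the threshold when $|T-d|<\log^2T$ and $T<\Gamma<\infty$ hold together. For finite $\Gamma$ and $d\gg T$ we give only a lower bound. The harmonic weights use $\Gamma$, and we have not studied adaptation to it. Finally, our upper bounds concern exact recovery of one central change with a known initial mean. The lower bounds automatically apply to any larger model, including those with an unknown intercept or several changes.

\section*{References}
{\small
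\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.
\item Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\item Berlind, D., L. Cappello and O. H. Madrid Padilla (2025). A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558.
\item Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli} 10, 989--1010.
\item Cover, T. and P. Hart (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory} 13, 21--27.
\item Dasgupta, S. and A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 60--65.
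\item Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 247--279.
\item Enikeeva, F. and Z. Harchaoui (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47, 2051--2079.
\item Gao, F. and T. Wang (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.
\item James, B., K. L. James and D. Siegmund (1992). Asymptotic approximations for likelihood ratio tests and confidence regions for a change-point in the mean of a multivariate normal distribution. \emph{Statist. Sinica} 2, 69--90.
\item Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\item Liu, H., C. Gao and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
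\item Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2157--2178.
\item Pilliat, E., A. Carpentier and N. Verzelen (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.
\item P\'olya, G. (1921). \"Uber eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Stra{\ss}ennetz. \emph{Math. Ann.} 84, 149--160.
\item Reed, I. S., J. D. Mallett and L. E. Brennan (1974). Rapid convergence rate in adaptive arrays. \emph{IEEE Trans. Aerosp. Electron. Syst.} 10, 853--863.
\item Srivastava, M. S. and K. J. Worsley (1986). Likelihood ratio tests for a change in the multivariate normal mean. \emph{J. Amer. Statist. Assoc.} 81, 199--204.
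\item Szarek, S. J. (1991). Condition numbers of random matrices. \emph{J. Complexity} 7, 131--149.
\item Tkocz, T. (2012). An upper bound for spherical caps. \emph{Amer. Math. Monthly} 119, 606--607.
\item Wang, T. and R. J. Samworth (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Stat. Soc. B} 80, 57--83.
\end{list}}

\appendix
\section{Proofs of the Minimax Bounds}

\subsection{Concentration Results}

We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $g$ is centered Gaussian with covariance $K$, then each of the inequalities $\lVert g\rVert^2\geq\tr K-2\lVert K\rVert_F\sqrt x$ and $\lVert g\rVert\leq\sqrt{\tr K}+\sqrt{2x\lVert K\rVert}$ holds with probability at least $1-e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Also, $\Pr(\chi^2_n\geq(1+\delta)n)\leq e^{-n\delta^2/8}$ for $\delta\in(0,1)$.
\item Let $f$ be uniform on the unit sphere of $\mathbb{R}^n$. For a unit vector $a$ and $x\geq0$, $\Pr(f^\top a\geq x)\leq e^{-nx^2/2}$ (Tkocz, 2012). For an orthogonal projection $P$ of rank $m<n$, $\lVert Pf\rVert^2\sim\text{Beta}(\frac m2,\frac{n-m}2)$ and $\Pr(\lVert Pf\rVert^2\leq x)\leq(enx/m)^{m/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2).
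\item If $G$ is standard Gaussian of size $n\times n$ and $j\leq n/2$, then $cj/\sqrt n\leq\sigma_j(G)\leq Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991, Theorem 1.2). Also, $\Pr(\lVert G\rVert>3\sqrt n)\leq e^{-n/2}$.
\item Let $G$ be standard Gaussian of size $T\times D$. If $D\geq T+2$, then $\E\tr(GG^\top)^{-1}=T/(D-T-1)$. If $D/T\to1$, the empirical law of the $\sigma_j(G)/\sqrt T$ converges weakly in probability to the law $\mu$ with density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ (Marchenko and Pastur, 1967).
\end{enumerate}

\begin{lemma}\label{lem:sv}
Let $G$ be standard Gaussian of size $T\times D$, and let $j_0\in[T]$. With probability at least $1-Ce^{-cj_0}$, each of the bounds
\begin{align*}
\sigma_j(G)\leq C\,\frac{j+(D-T)_+}{\sqrt T},\qquad \sigma_{j+(T-D)_+}(G)\geq\frac{cj}{\sqrt T}
\end{align*}
holds for all $j\geq j_0$ for which its index is at most $T$.
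\end{lemma}

\begin{proof}
For $D=T$, take a union bound in (F3). Indices above $T/2$ are covered by monotonicity and the norm bound. For $D<T$, append columns to obtain a square matrix $G'$. Then $\sigma_j(G)\leq\sigma_j(G')\leq\sigma_{j+T-D}(G)$ by Weyl's inequalities. For $D>T$, deleting columns gives the lower bound. Appending rows gives a $D\times D$ matrix $G'$ with $\sigma_j(G)\leq\sigma_{j+D-T}(G')$ by Cauchy interlacing, which gives the upper bound.
\end{proof}

\subsection{Event Bounds for Spectral Estimators}

Write $x_0,\bar x_0,n_0$ for $x_{t_0},\bar x_{t_0},n_{t_0}$, and note that $n_0\geq T/4$. Let $W_1:=\sum_jw_j$ and $W_2:=(\sum_jw_j^2)^{1/2}$, and let $N$ be the number of weights equal to $w_1>0$. Then $W_1^2/W_2^2\geq N$ and $W_2^2/w_1^2\geq N$.

For $t\in\I\setminus\{t_0\}$, let $h:=|t-t_0|$ and $\mathcal{B}_t:=\{\bar x_t^\top M\bar x_t\leq\bar x_0^\top M\bar x_0\}$. The estimator can fail only on $\bigcup_t\mathcal{B}_t$. We have
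\begin{align}\label{eq:angle}
\bar x_t=\bar x_0\cos\varphi+f\sin\varphi,\qquad \tan^2\varphi=\frac h{\min\{n_t,n_0\}}\geq\frac h{n_0},\qquad \sin^2\varphi\geq\frac hT,
\end{align}
for some $\varphi\in(0,\pi/2)$ and a unit vector $f\perp\bar x_0$. The law of $Y$ is invariant under orthogonal maps $O$ of $\mathbb{R}^T$ that fix $x_0$, and $M(OY)=OM(Y)O^\top$. So, in computing the joint law of $\mathbf{1}_{\mathcal{B}_t}$ and $\lVert Mx_0\rVert$, we may take $f$ to be uniform on the unit sphere of $x_0^\perp$ and independent of $Y$.

\begin{lemma}\label{lem:pair}
Let $\delta\in(0,1/8]$ and $B>0$, and suppose that $S:=W_1^2/(TB^2)\geq4/\delta^2$. Then
\begin{align*}
\Pr(\mathcal{B}_t,\ \lVert Mx_0\rVert\leq B)\leq\exp\{-(1-4\delta)^2(1-1/T)\,hS/8\}+2e^{-\delta^2N/8}.
\end{align*}
\end{lemma}

\begin{proof}
By (\ref{eq:angle}), $\mathcal{B}_t$ is the event
\begin{align*}
(f^\top Mf-\bar x_0^\top M\bar x_0)\tan\varphi\leq-2f^\top M\bar x_0 .
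\end{align*}
Condition on $Y$ with $\lVert Mx_0\rVert\leq B$. Then $\bar x_0^\top M\bar x_0\leq B/\sqrt{n_0}\leq\delta W_1/T$. Write $f=g/\lVert g\rVert$ with $g$ standard Gaussian on $x_0^\perp$. The covariance of $M^{1/2}g$ has trace at least $(1-\delta)W_1$ and Frobenius norm at most $W_2$. By (F1), outside an event of probability $2e^{-\delta^2N/8}$ we have $g^\top Mg\geq(1-2\delta)W_1$ and $\lVert g\rVert^2\leq(1+\delta)T$. Hence $f^\top Mf\geq(1-3\delta)W_1/T$, and $\mathcal{B}_t$ forces
\begin{align*}
-f^\top M\bar x_0\geq(1-4\delta)\frac{W_1}{2T}\sqrt{\frac h{n_0}} .
\end{align*}
Now apply (F2) in dimension $T-1$, using $\lVert M\bar x_0\rVert\leq B/\sqrt{n_0}$.
\end{proof}

The estimators are unchanged by rescaling $Y$, so in all upper bounds we normalize $\lambda_{\min}(\Lambda)=1$.

\begin{lemma}\label{lem:signal}
If $\kappa>4$ and $\Gamma<\infty$, then with probability at least $1-3e^{-cN}$,
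\begin{align*}
\lVert Mx_0\rVert\leq\frac{8W_2}{\kappa}+\frac{\sqrt\Gamma}{\kappa-4}\max_jw_j\sigma_j(Y).
\end{align*}
For the null-space weights this holds without the second term, for all $\kappa>0$ and $\Gamma\leq\infty$, and moreover $\E\lVert Mx_0\rVert^m\leq(36m/\kappa^2)^{m/2}$.
\end{lemma}

\begin{proof}
Write $Y=x_0b^\top+E$. Let $\kappa_0^2:=b^\top\Lambda b\geq\kappa^2$ and $a:=\Lambda b/\kappa_0^2$. Then $\lVert a\rVert\leq\sqrt\Gamma/\kappa_0$, and
\begin{align*}
p:=Ya=x_0+\xi/\kappa_0,\qquad Y=pb^\top+E(I_d-ab^\top),
\end{align*}
where $\xi\sim\mathcal{N}(0,I_T)$. Since $(I_d-ba^\top)\Lambda^{-1}a=0$, the matrix $E(I_d-ab^\top)$ is independent of $p$. So, given $p$, the law of $Y$ is invariant under orthogonal maps that fix $p$.

Decompose $x_0=\theta p+q$ with $q\perp p$. Then $\lVert q\rVert\leq\lVert\xi\rVert/\kappa_0$ and $|\theta|\leq\lVert x_0\rVert/\lVert p\rVert$. Given $p$, the variable $\lVert Mq\rVert$ has the law of $\lVert q\rVert\lVert Mg\rVert/\lVert g\rVert$, where $g$ is an independent standard Gaussian vector on $p^\perp$. By (F1), the bounds $\lVert\xi\rVert\leq2\sqrt T$, $\lVert g\rVert\geq\sqrt T/2$ and $\lVert Mg\rVert\leq2W_2$ hold together with probability at least $1-3e^{-cN}$. They give $\lVert Mq\rVert\leq8W_2/\kappa$ and, if $\kappa>4$, $|\theta|\leq(1-4/\kappa_0)^{-1}$. The first claim follows because $\lVert Mp\rVert\leq\lVert MY\rVert\lVert a\rVert$ and $\lVert MY\rVert=\max_jw_j\sigma_j(Y)$.

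For the null-space weights, $M$ is a projection of rank $m$ with $Mp=0$, so the second term is absent. Since $g/\lVert g\rVert$ is independent of $\lVert g\rVert$,
\begin{align*}
\E\lVert Mx_0\rVert^m\leq\kappa^{-m}\,\E\chi_T^m\,\E\chi_m^m/\E\chi_{T-1}^m .
\end{align*}
Finally, use $\E\chi_n^m\leq(\E\chi_n^{2m})^{1/2}\leq(n+2m)^{m/2}$ and $\E\chi_{T-1}^m\geq(\E\chi_{T-1})^m\geq(T/4)^{m/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

\subsubsection*{Upper bounds.}

Use the null-space weights, so that $M$ is a projection and $W_1=W_2^2=N=m$. On $\mathcal{B}_t$, the triangle inequality and (\ref{eq:angle}) give $\lVert Mf\rVert\sin\varphi\leq2\lVert M\bar x_0\rVert$. Hence $h\lVert Mf\rVert^2\leq16\lVert Mx_0\rVert^2$. The $m$ largest eigenvalues of the compression of $M$ to $x_0^\perp$ are $1$, with multiplicity $m-1$, and $1-\lVert M\bar x_0\rVert^2$. If $\lVert M\bar x_0\rVert^2\leq1/2$, then (F2) bounds the probability of $\mathcal{B}_t$ over $f$ by
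\begin{align*}
\{32eT\lVert Mx_0\rVert^2/(hm)\}^{m/2}.
\end{align*}
Otherwise this expression exceeds one. Taking expectations with Lemma \ref{lem:signal}, we get a universal $C_0$ such that
\begin{align}\label{eq:crude}
\Pr(\mathcal{B}_t)\leq\Big(\frac{C_0T}{h\kappa^2}\Big)^{m/2},\qquad\text{and so}\qquad
\Risk\leq2\Big(\frac{C_0T}{\kappa^2}\Big)^{m/2}\sum_{h=1}^Th^{-m/2}.
\end{align}
This proves the upper bounds in (ii), and the one in (iii) when $\kappa^2\geq2C_0T$.

Now let $m\geq3$ and $\kappa^2<2C_0T$. Take $\delta=1/8$ and $B=8\sqrt m/\kappa$, so that $S=m\kappa^2/(64T)$. We may assume $S\geq256$, since otherwise the claim holds for large $C$. Then $H:=\lceil4C_0T/\kappa^2\rceil\leq Cm$. Apply Lemmas \ref{lem:pair} and \ref{lem:signal} for $h\leq H$, and (\ref{eq:crude}) for $h>H$:
\begin{align*}
\Risk\leq3e^{-cm}+2\sum_{h\geq1}e^{-hS/64}+4He^{-m/512}+2\sum_{h>H}\Big(\frac H{4h}\Big)^{m/2}\leq Ce^{-cS}+Ce^{-cm}.
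\end{align*}
As $S\leq Cm$, this is at most $Ce^{-cm\kappa^2/T}\leq C(1+2c\kappa^2/T)^{-m/2}$.

\subsubsection*{Lower bounds: reduction.}

Let $Y=[Z,v]$, where $Z$ is standard Gaussian of size $T\times(d-1)$ and
\begin{align*}
v=\rho x_t+Z\beta+\xi,\qquad \xi\sim\mathcal{N}(0,I_T)\text{ independent of }Z.
\end{align*}
This is model (\ref{eq:model}) with $t_0=t$ and $b^\top\Lambda b=\rho^2$. Draw independently $t$ uniform on $\I$, $\beta\sim\mathcal{N}(0,R^2I_{d-1})$, and $\rho$ from a compactly supported prior on $\{|\rho|\geq\kappa\}$.

Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. It is a uniformly random projection of rank $(m+1)_+$. Given $(Z,t,\rho)$, the vectors $\Pi v\sim\mathcal{N}(\rho\Pi x_t,\Pi)$ and $(I-\Pi)v$ are independent. The latter has a bounded mean, and all eigenvalues of its covariance on the column space of $Z$ diverge as $R\to\infty$. Its law therefore approaches, in total variation, one that does not involve $(t,\rho)$. By dominated convergence over $Z$, it suffices to study the experiment in which only $(Z,\Pi v)$ is observed.

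\subsubsection*{Case 1: $m\leq0$.}

If $m<0$, then $\Pi=0$ and the observation does not depend on $t$. If $m=0$, then $\Pi=\omega\omega^\top$ for a unit vector $\omega$, and almost surely $\omega^\top x_t\neq0$ for all $t$. Give $\rho$ a uniform random sign, and let $\log(|\rho|/\kappa)$ be uniform on $[0,K]$. Given $Z$, the laws of $\rho\omega^\top x_t$ and $\rho\omega^\top x_{t'}$ are within $K^{-1}\big|\log|\omega^\top x_t/\omega^\top x_{t'}|\big|$ in total variation. Let $K\to\infty$.

In both cases, the laws of the data under the different $t\in\I$ can be made arbitrarily close. Any estimate is within $r$ of at most $2r+1$ locations, which proves (i).

\subsubsection*{Case 2: $m\geq1$.}

Let $\log\rho$ be uniform on $[\log\kappa,\log8\kappa]$. Given $Z$, let $p_t$ be the density of $\Pi v$ under location $t$, and let $\pi_t:=p_t/\sum_sp_s$. We have $1-\max_t\pi_t\geq\frac12\sum_t\pi_t(1-\pi_t)$. Also, $1-\pi_t\geq p_{t'}/(p_t+p_{t'})$ for any $t'\neq t$. Therefore
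\begin{align}\label{eq:ch}
\Risk\geq\frac1{4|\I|}\sum_{t\in\I}\E\int\min\{p_t,p_{t'}\},
\end{align}
where the competitor $t'\in\I\setminus\{t\}$ may depend on both $t$ and $Z$.

Fix $t\in\I$ with $t\geq T/2$. Let $\omega:=\Pi x_t/\lVert\Pi x_t\rVert$ and $\Pi':=\Pi-\omega\omega^\top$. Write $\omega=\bar x_t\cos\vartheta+\omega'\sin\vartheta$ with $\vartheta\in(0,\pi/2)$ and a unit vector $\omega'\perp x_t$. Invariance under the orthogonal maps that fix $x_t$ shows that $(\Pi',\omega')$ is independent of $\vartheta$, and that $\Pi'$ is a uniform projection of rank $m$ in $x_t^\perp$. It also shows that, given $\Pi'$, the vector $\omega'$ is uniform on the unit sphere of a space of dimension $d-1$. Since $\cos\vartheta=\lVert\Pi\bar x_t\rVert$, the variable $\tan^2\vartheta$ is a ratio of independent $\chi^2_{d-1}$ and $\chi^2_{m+1}$ variables. Thus
\begin{align*}
\Pr\{\tan^2\vartheta>8(d-1)\}\leq\Pr\{\chi^2_{d-1}>4(d-1)\}+\Pr(\chi_2^2<1/2)\leq1/2 .
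\end{align*}

Let $q_h:=x_{t-h}-x_t$, which is orthogonal to $x_t$, and define
\begin{align*}
D:=\min_{1\leq h\leq T/256}\lVert\Pi'q_h\rVert .
\end{align*}
Choose $t'=t-h$ for a minimizing $h$. This choice depends only on $\Pi'$, and
\begin{align*}
\Pi x_{t'}=\theta\,\Pi x_t+\Pi'q_h,\qquad \theta:=1+n_t^{-1/2}(q_h^\top\omega')\tan\vartheta .
\end{align*}
When $\tan^2\vartheta\leq8(d-1)$, we have $\E[(\theta-1)^2\mid\Pi',\vartheta]\leq32h/T\leq1/8$. Hence $\Pr(|\theta-1|\leq1/2\mid\Pi')\geq1/4$.

On this event, pair the amplitude $\rho\in[2\kappa,4\kappa]$ at $t$ with the amplitude $\rho/\theta\in[\kappa,8\kappa]$ at $t'$. The pairing preserves prior mass and covers one third of it. The paired Gaussian means are at most $8\kappa D$ apart, so $\int\min\{p_t,p_{t'}\}\geq\frac23\Phi(-4\kappa D)$. The law of $D$ does not depend on $t$, and (\ref{eq:ch}) gives
\begin{align}\label{eq:D}
\Risk\geq c\,\E\exp(-16\kappa^2D^2).
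\end{align}

\subsubsection*{Case 2.a: $m\geq3$.}

We have $D^2\leq X:=\lVert\Pi'q_1\rVert^2\sim\text{Beta}(\frac m2,\frac{d-1}2)$. Put $z:=\kappa^2/T$ and $y:=\min\{1,4m/T\}$. Markov's inequality gives $\Pr(X\leq y)\geq1/2$. The factor $(1-x)^{(d-3)/2}$ in the density of $X$ is nonincreasing, so a change of variables gives $\Pr\{X\leq y/(1+z)\}\geq\frac12(1+z)^{-m/2}$. By (\ref{eq:D}) and convexity of the exponential,
\begin{align*}
\Risk\geq c\big\{(1+z)e^{128z/(1+z)}\big\}^{-m/2}\geq c\,(1+e^{128}z)^{-m/2}.
\end{align*}

\subsubsection*{Case 2.b: $m\in\{1,2\}$.}

Represent $\Pi'=G(G^\top G)^{-1}G^\top$, where $G$ has $m$ independent standard Gaussian columns in $x_t^\perp$. With $q_0=0$, the increments $q_h-q_{h-1}$ are orthonormal, so $S_h:=G^\top q_h$ is a standard Gaussian random walk in $\mathbb{R}^m$. The directions orthogonal to these increments contribute to $G^\top G$ a Wishart matrix independent of the walk. This matrix exceeds $(T/2)I_m$ with probability at least $1/2$, and then $D^2\leq2\min_h\lVert S_h\rVert^2/T$.

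Let $\mathcal{V}$ count the $h\leq T/256$ with $\lVert S_h\rVert\leq\sqrt T/\kappa$, and let $\nu:=\E\mathcal{V}$. By (\ref{eq:D}), $\Risk\geq c\,\Pr(\mathcal{V}\geq1)$. A centered Gaussian law gives the most mass to a ball when the ball is centered at zero. With the Markov property, this yields $\E\mathcal{V}^2\leq\nu+2\nu^2$, so $\Pr(\mathcal{V}\geq1)\geq\nu/(1+2\nu)$. Finally,
\begin{align*}
\nu\geq c\min\{1,\sqrt T/\kappa\}^m\sum_{h\leq T/256}h^{-m/2}.
\end{align*}
The sum has order $\sqrt T$ for $m=1$ and $\log T$ for $m=2$, which proves the lower bounds in (ii). \qed

\subsection{Proof of Proposition \ref{prop:prior}}

Let $\xi:=v-\rho x_t$. The joint density of $(\beta_{1:k},Z,\xi)$ is proportional to
\begin{align}\label{eq:joint}
\exp\Big\{-\tfrac12\lVert Z\rVert_F^2-\tfrac12\lVert\xi\rVert^2-\tfrac12\sum_jc_j\big(\lVert\xi-Z\beta_j\rVert^2+T\lambda_j\lVert\beta_j\rVert^2\big)\Big\},
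\end{align}
which does not involve $t$.

(i) Let $O$ have $(d-1-k)_+$ orthonormal columns in $\mathbb{R}^{d-1}$, all orthogonal to every $\beta_j$. Padded with a zero, each column is an eigenvector of $\Lambda$ with eigenvalue one. So $G:=ZO$ is standard Gaussian given $\beta_{1:k}$. The claim follows from $ZZ^\top-GG^\top=Z(I-OO^\top)Z^\top$.

(ii) Put $K_j:=(Z^\top Z+T\lambda_jI)^{-1}$. Completing the squares in (\ref{eq:joint}) shows that, given $(Z,\xi)$, the $\beta_j$ are independent with laws $\mathcal{N}(K_jZ^\top\xi,\,c_j^{-1}K_j)$. Integrating them out gives
\begin{align*}
\xi\mid Z\sim\mathcal{N}(0,\Omega^{-1}),\qquad \Omega:=I_T+\sum_jc_j\lambda_j(\lambda_jI_T+ZZ^\top/T)^{-1}.
\end{align*}
The eigenvalues of $\Omega$ are the $F(s_i)$. With $q:=x_t-x_{t'}$, it follows that
\begin{align*}
1-\TV(P_t,P_{t'})=2\,\E\,\Phi\big(-\tfrac\rho2\sqrt{q^\top\Omega q}\big).
\end{align*}
The law of $Z$ is invariant under left multiplication by orthogonal matrices, so $\E\Omega=\bar FI_T$. Apply Jensen's inequality to the convex function $x\mapsto\Phi(-\sqrt x)$, using $\lVert q\rVert^2=|t-t'|$.

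(iii) We have $\lambda_{\max}(\Lambda)\leq\bar c+\lVert g\rVert^2$ for the stacked vector $g:=(\sqrt{c_j}\beta_j)_j$. Given $Z$, this vector is the sum of two independent centered Gaussian vectors. The first is $(\sqrt{c_j}K_jZ^\top\xi)_j$, and the nonzero eigenvalues of its covariance are the nonzero values $\phi(s_i)/T$. The second has block diagonal covariance with blocks $K_j$, whose norms are at most $\psi(0)/T$. The matrix $Z^\top Z$ has the same nonzero eigenvalues as $ZZ^\top$ and at most $(d-T)_+$ additional zeros. So the covariance of $g$ has trace at most $V$ and norm at most $\{\sup\phi+\psi(0)\}/T$. Apply (F1). \qed

\subsection{Proof of Theorem \ref{thm:cond}}

Assumption \ref{as:range} implies that $L\leq T$ and
\begin{align}\label{eq:log2}
\max\{|m|,\ T\ell^2/\Gamma\}\geq c\log^2T .
\end{align}
Indeed, if $|m|<\log^2T$, then either $\Gamma\leq\sqrt T$, or $\sqrt T<\Gamma\leq T$ and $\ell\geq\frac12\log T$.

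\subsubsection*{Lower bound.}

We construct laws $Q_t$, $t\in\I$, each a mixture over parameters in $\Theta(\kappa,\Gamma)$ with $t_0=t$ and a common $b$, such that
\begin{align}\label{eq:overlap}
1-\TV(Q_t,Q_{t'})\geq2\Phi\big(-C\kappa\sqrt{|t-t'|\Psi}\big)-2\varepsilon_T .
\end{align}
Part (i) then follows by testing two locations at distance $2r+1$.

Our precision matrices will have spectrum in $[1,\Gamma]$. We may assume $d\leq2T$, because $\Psi$ is constant for $d\geq2T$ and we can append independent $\mathcal{N}(0,1)$ coordinates. Let $K\geq8$ be a universal constant chosen below. We may also assume $K(1+\log\Gamma)^2\leq\Gamma$. Otherwise $\Gamma$ is bounded, so $\Psi\geq c$ and $\Lambda=I_d$ gives (\ref{eq:overlap}).

\emph{Choice of prior.} Set
\begin{align*}
A:=\frac{\Gamma}{K\ell},\qquad \eta:=\max\Big\{\frac{|m|}T,\frac\ell A\Big\}\leq1 .
\end{align*}
In (\ref{eq:prior}), use the pair $(A,\eta/A)$ together with the pairs $(1/\eta_j,\eta_j^2)$, where $\eta_j=2^j\eta$ runs over all $j\geq0$ with $\eta_j\leq1$. We have $A\eta\geq1$ and $1/\eta\leq L$. Hence $A\leq\bar c\leq1+3A$, and the number of pairs is $k\leq2\ell$. By (\ref{eq:log2}), $T\eta\geq c\log^2T$. Under either alternative in Assumption \ref{as:range}, we also have $T\eta\geq8\ell\geq2k+4$.

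Write $\bar s:=\max\{s,\eta\}$. We claim that
\begin{align}\label{eq:funs}
\frac1{4\bar s}\leq F(s)\leq1+\frac4{\bar s}+\min\Big\{A,\frac\eta{s^2}\Big\},\qquad \phi(s)\leq\frac{12A}{\bar s},\qquad \psi(s)\leq\frac{3A}{\bar s}.
\end{align}
For the lower bound on $F$, keep the term with $\bar s/2<\eta_j\leq\bar s$ if $s\leq1$, and use $F\geq1$ otherwise. For the upper bound, sum the two geometric series over $\eta_j\leq s$ and $\eta_j>s$. If $s\geq\eta$, then $\phi(s)\leq3A/(s^2F(s))$ and $\psi(s)\leq s^{-2}+\sum_j(2\eta_js)^{-1}\leq2A/s$. If $s<\eta$, then $\phi(s)\leq1/\min_j\lambda_j=A/\eta$ and $\psi(s)\leq A/\eta+2/\eta^2$. This proves (\ref{eq:funs}).

\emph{Spectrum of $Z$.} Since $m_++k+1\leq2T\eta$, Proposition \ref{prop:prior}(i) and Lemma \ref{lem:sv} show that the event
\begin{align*}
\mathcal{E}:=\{s_i\geq ci/T\text{ for all }i\geq4T\eta\}
\end{align*}
has probability at least $1-Ce^{-cT\eta}$. On $\mathcal{E}$, splitting the sums at $i=4T\eta$ gives
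\begin{align*}
U:=\frac1T\sum_i\frac1{\bar s_i}\leq C\ell,\qquad U':=\frac1T\sum_i\min\Big\{A,\frac\eta{s_i^2}\Big\}\leq4A\eta+C\leq CA\eta .
\end{align*}
We always have $U\leq1/\eta$ and $U'\leq A$, and $\Pr(\mathcal{E}^c)\leq C/T\leq C\eta$. So $\E U\leq C\ell$ and $\E U'\leq CA\eta$.

\emph{Condition number.} On $\mathcal{E}$, (\ref{eq:funs}) gives $V\leq15AU+3A\leq CA\ell$. Proposition \ref{prop:prior}(iii) with $x=T\eta$ then shows that $\lambda_{\max}(\Lambda)\leq C_1A\ell=C_1\Gamma/K$ outside an event of probability $\varepsilon_T$. The constant $C_1$ does not depend on $K$, so we take $K=\max\{8,C_1\}$. Let $Q_t$ be the mixture under the prior conditioned on $\lambda_{\max}(\Lambda)\leq\Gamma$. Then $\TV(P_t,Q_t)\leq\varepsilon_T$.

\emph{Information.} By (\ref{eq:funs}), $\bar F\leq C\ell+\E U'$. If $m\geq0$ or $\eta=\ell/A$, then $\E U'\leq CA\eta\leq C(\ell+Am_+/T)$. In the remaining case $d-T=T\eta\geq2k+4$, and (F4) gives
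\begin{align*}
\E U'\leq\eta\,\E\tr(GG^\top)^{-1}=\frac{T\eta}{T\eta-k-2}\leq2 .
\end{align*}
In all cases $\bar F/\bar c\leq C(\ell/A+m_+/T)\leq C\Psi$. Proposition \ref{prop:prior}(ii) now yields (\ref{eq:overlap}).

\subsubsection*{Upper bound.}

If $m/T\geq\ell^2/\Gamma$, then $m\geq c\log^2T$ by (\ref{eq:log2}). Theorem \ref{thm:free}(iii) gives $\Risk\leq Ce^{-cm\kappa^2/T}+Ce^{-cm}$, as required.

Otherwise $\Psi\leq2\ell^2/\Gamma$, and we use the harmonic weights with $J=\lceil T/\sqrt L\rceil$. Then $J\geq\sqrt T$ and $J\geq\min\{|m|,T\}$, and
\begin{align*}
N\geq J-1,\qquad W_1\geq\tfrac12+\log(T/J)\geq c\ell,\qquad W_2^2\leq2/J\leq2\Gamma/T .
\end{align*}
Write $Y=x_0b^\top+G\Lambda^{-1/2}$ with $G$ standard Gaussian. The span of the first $j+1$ eigenvectors of $GG^\top$ meets $x_0^\perp$ in dimension at least $j$. Since $\Lambda\succeq I_d$, the Courant--Fischer formula gives
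\begin{align}\label{eq:inter}
\sigma_j(Y)\leq\sigma_{j+1}(G),\qquad j<T.
\end{align}
As $(d-T)_+\leq\gamma J$ and $w_T=0$, Lemma \ref{lem:sv} with $j_0=J$ gives $\max_jw_j\sigma_j(Y)\leq C\gamma/\sqrt T$ with probability at least $1-Ce^{-cJ}$.

We may assume that $\Psi\kappa^2$ exceeds a large constant depending on $\gamma$. Since $\Psi\leq3$, this ensures $\kappa\geq8$. Lemma \ref{lem:signal} gives $\lVert Mx_0\rVert\leq B:=C\gamma\sqrt{\Gamma/T}/\kappa$ with probability at least $1-Ce^{-c\sqrt T}$. The corresponding $S$ satisfies $S\geq c\Psi\kappa^2/\gamma^2\geq256$. Summing Lemma \ref{lem:pair} over $t$ with $\delta=1/8$,
\begin{align*}
\Risk\leq2\sum_{h\geq1}e^{-hS/64}+CTe^{-c\sqrt T}.
\end{align*}
This proves part (ii). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix $\delta\in(0,1/8]$. We let $T\to\infty$, then $\kappa\to\infty$, then $\Gamma\to\infty$, and finally $\delta\to0$.

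\subsubsection*{Attaining the exponent.}

Let $\eta:=\log\Gamma/\Gamma$ and $\zeta:=1/\log\Gamma$. Use $w_j=1/\max\{j,\lceil\eta T\rceil\}$ for $j\leq\zeta T$, and $w_j=0$ otherwise. These weights are allowed in (\ref{eq:est}) because $m=o(T)$. For large $\Gamma$ and $T$,
\begin{align*}
N\geq\eta T,\qquad W_1\geq(1-\delta)\log\Gamma,\qquad W_2^2\leq\frac{2\Gamma}{T\log\Gamma}.
\end{align*}
The quantile function $q_\mu$ of $\mu$ is convex, with $q_\mu(0)=0$ and $q_\mu'(0)=\pi/2$. By (\ref{eq:inter}) and (F4), uniformly over $\Theta(\kappa,\Gamma)$,
\begin{align*}
\sqrt T\max_jw_j\sigma_j(Y)\leq q_\mu(\zeta)/\zeta+o_{\Pr}(1).
\end{align*}
So, for large $\Gamma$ and $\kappa$, Lemma \ref{lem:signal} gives $\lVert Mx_0\rVert\leq B:=(1+\delta)\frac\pi2\sqrt{\Gamma/T}/\kappa$ with probability tending to one. By Lemma \ref{lem:pair},
\begin{align*}
\limsup_{T\to\infty}\Risk\leq2\sum_{h\geq1}e^{-(1-4\delta)^2hS_0/8},\qquad
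S_0:=\Big(\frac{1-\delta}{1+\delta}\Big)^2\frac{4\log^2\Gamma}{\pi^2\Gamma}\,\kappa^2 .
\end{align*}
This gives the required lower bound on $\underline\Psi(\Gamma)$.

\subsubsection*{Optimality of the exponent.}

For $\eta\in(0,1)$ chosen below, use (\ref{eq:prior}) with the pairs $(1/\eta_j,\eta_j^2)$, where $\eta_j=e^{j\delta}\eta$ runs over all $j\geq0$ with $\eta_j\leq1$. As $\eta\to0$, we have $k\sim\delta^{-1}\log(1/\eta)$ and $\eta\bar c\to(1-e^{-\delta})^{-1}$.

By Proposition \ref{prop:prior}(i) and (F4), the empirical law of the $s_i$ converges to $\mu$, whose density is at most $2/\pi$. The functions $F,\phi,\psi$ are bounded and continuous, and
\begin{align*}
\lim_{T\to\infty}\bar F=\int F\,d\mu\leq1+k,\qquad \int\psi\,d\mu\leq\sum_j\frac1{\eta_j}\leq\bar c .
\end{align*}

Next, $sF(s)\geq\sum_jg(\log\eta_j-\log s)$, where $g(u):=1/(2\cosh u)$. The function $g$ is unimodal, with maximum $1/2$, integral $\pi/2$ and exponential tails. Its sum over any full grid of mesh $\delta$ is therefore at least $\pi/(2\delta)-1/2$. So there is $K_\delta>1$ such that $sF(s)\geq\pi/(2\delta)-1$ for $s\in[K_\delta\eta,1/K_\delta]$. For all $s$, we still have $F(s)\geq1/(4\max\{s,\eta\})$, as in (\ref{eq:funs}). Since $\phi(s)\leq\bar c/\{(\eta^2+s^2)F(s)\}$, there is a constant $C_\delta$ such that
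\begin{align}\label{eq:sharpcond}
\bar c+\int(\phi+\psi)\,d\mu\leq\bar c\,\Big\{\frac{4\delta}{\pi^2}\,\frac{\log(1/\eta)}{1-2\delta/\pi}+C_\delta\Big\}.
\end{align}
By Proposition \ref{prop:prior}(iii) with $x=\sqrt T$, $\lambda_{\max}(\Lambda)$ is at most the left side plus $o_{\Pr}(1)$.

Choose $\eta=\eta(\Gamma)$ so that $\bar c\sim(1-\delta)\pi^2\Gamma/(4\delta\log\Gamma)$ as $\Gamma\to\infty$. Then $\log(1/\eta)\sim\log\Gamma$. The right side of (\ref{eq:sharpcond}), divided by $\Gamma$, tends to $(1-\delta)/(1-2\delta/\pi)<1$. For large $\Gamma$, the prior probability that $\lambda_{\max}(\Lambda)>\Gamma$ thus vanishes as $T\to\infty$. Proposition \ref{prop:prior}(ii), applied to adjacent locations, gives
\begin{align*}
\liminf_{T\to\infty}\Risk\geq\Phi\big(-\tfrac\kappa2\sqrt{(1+k)/\bar c}\big).
\end{align*}
Hence $\overline\Psi(\Gamma)\leq(1+k)/\bar c\sim(1-\delta)^{-1}\,4\log^2\Gamma/(\pi^2\Gamma)$. \qed

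\subsection{Proof of Corollary \ref{cor:sets}}

For any mixtures $Q_t$ over parameters in $\Theta(\kappa,\Gamma)$ with $t_0=t$, coverage gives
\begin{align*}
\sup_{\Theta(\kappa,\Gamma)}\E|\mathcal{S}|\geq\sum_{t'\in\I}Q_t(t'\in\mathcal{S})\geq\sum_{t'\in\I}\big(1-\alpha-\TV(Q_t,Q_{t'})\big)_+ .
\end{align*}
If $\Gamma=\infty$ and $d\geq T$, Case 1 in the proof of Theorem \ref{thm:free} makes all these distances arbitrarily small. Under Assumption \ref{as:range}, (\ref{eq:overlap}) gives $\TV(Q_t,Q_{t'})\leq C\kappa\sqrt{|t-t'|\Psi}+2\varepsilon_T$. For large $T$, this is at most $(1-\alpha)/2$ whenever $|t-t'|\leq c(1-\alpha)^2/(\Psi\kappa^2)$. Taking $t=\lceil T/2\rceil$ and counting such $t'\in\I$ completes the proof. \qed

\end{document}
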